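# Limits of Compromise over Redistricting Maps: What a Central Map Can Promise a Minority

Claude

*Autonomous unpublished manuscript*

## Abstract

A redistricting committee whose members favor different maps must still adopt a single one. Esmaeili, Chakrabarti, Grape, and Brubach proposed the medoid, an analogue of the Kemeny ranking, under a pair-counting distance over maps. However, the medoid can lie at the maximum possible distance from every bloc but the largest. In this paper, we determine how much better any rule can do. We work in a square state with a uniform, finely divisible population, and measure similarity as one minus the normalized distance.

For a fixed number $k$ of districts and proposals of bounded border length, the best similarity that can be guaranteed to every bloc with vote share $\alpha$ has order $\alpha^{2/(k-1)^2}$. The impossibility needs only proposals of border length $k^3$ and holds for arbitrary outputs. The matching construction is contiguous and balanced, but may exceed the border limit by a factor $O(k^2)$. With no border limit, the best guarantee is $\alpha^2$ for two districts, with a sharp constant. For $k\ge3$ we find it up to absolute constants, as a function of both $k$ and $\alpha$.

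## 1 Introduction

Redistricting divides a state into contiguous districts of equal population. Many such divisions exist, and the people who choose among them rarely agree. Esmaeili et al. (2024) suggested treating the choice as an aggregation problem. Each committee member votes for a map, and the distance between two maps counts the pairs of residents that one map unites and the other separates. The committee then adopts the *medoid*, the valid map with the least vote-weighted distance from the proposals.

However, a bloc holding a majority of the votes makes its own proposal the medoid, and such control is the usual setting for gerrymandering. The Kemeny rule for rankings has the same weakness, and there it can be repaired. Lederer (2025) gives a ranking that agrees with every bloc of share $\alpha$ on an $\alpha$ fraction of all comparisons, up to rounding.

We ask how far the medoid can be improved in this direction. Our negative results are committees for which a good compromise does not exist. They therefore apply to every rule that adopts a single map, whatever its running time.

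### 1.1 Our Contributions

All results concern the model of Section 3, in which borders may cut through voting units.

1. **Compact Proposals.** For all $k$ and $T$ we construct $T$ valid maps of border length at most $k^3$ such that every map has similarity $O_k(T^{-2/(k-1)^2})$ with one of them. The exponent is optimal if the adopted map may exceed the proposals' border limit by a factor $O(k^2)$. If its limit is instead smaller by a large enough factor of order $k^3$, small blocs can be guaranteed nothing (Subsection 5.1).

2. **Two Districts.** Proportional compromise fails even when every proposal is a straight line. A share $\alpha$ can be guaranteed at most $\alpha^2$, and this is sharp when the adopted map need not be compact (Subsection 5.2).

3. **Proposals of Arbitrary Shape.** For $k\ge3$ and no compactness requirement, we find the best guarantee up to absolute constants. It has order $\alpha$ for $\alpha\ge1/k$, falls roughly quadratically below that point, and has order $\alpha\ln k/k$ for the smallest blocs (Subsection 5.3).

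All proofs are in Appendix A.

## 2 Related Work

The distance, the committee interpretation, and the medoid and centroid maps are from Esmaeili et al. (2024). Their negative result concerns estimating the medoid from samples, whereas ours hold with all proposals known. In clustering, the distance is known as the Mirkin distance, and our similarity is the population form of the adjusted Rand index (Hubert and Arabie 1985). Work on consensus clustering with a center objective, such as Chakraborty et al. (2025), approximates the optimum of a given instance. We ask how bad that optimum can be.

The closest work is on rankings. Lederer, Peters, and Wąs (2024) introduced proportional guarantees for rank aggregation, and Lederer (2025) obtained the linear guarantee quoted above. Our question is theirs, transferred to maps. We know of no earlier bounds of this kind for maps or balanced partitions.

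Our proofs borrow several ideas. The main example rests on the necklace splitting theorem of Alon (1987), and the quadratic guarantee uses the argument of Bang (1951). The entropy bound is in the style of Impagliazzo, Moore, and Russell (2014), and its matching construction is a truncated Riesz product. Lemma A.2 adapts the argument of Glazyrin, Karasev, and Polyanskii (2022) for the complex plank theorem of Ball (2001), and we use it only as a tool. Finally, thin connecting corridors are familiar from fair division (Hill 1983), and Hamiltonian refinements of triangulations from Arkin et al. (1996).

## 3 Problem Set-Up

The state is $\Omega=[0,1]^2$, and population equals area. A *map* partitions $\Omega$ into $k\ge2$ districts of positive area, each a finite union of triangles. A map is *balanced* if every district has area $1/k$. It is *valid* if, in addition, every district has connected interior.

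We track compactness separately. A map is *$P$-compact* if the borders between its districts have total length at most $P$. This is the continuous form of the cut-edge count.

A *committee* consists of $T$ blocs. Bloc $t$ has a valid proposal $M_t$ and a vote share $\alpha_t>0$, with $\sum_t\alpha_t=1$. We write $Y_t:\Omega\to[k]$ for the district labels of $M_t$.

### 3.1 Similarity between Redistricting Maps

Let $d(M,M')$ be half the probability that two independent random residents share a district in exactly one of $M$ and $M'$. Overlaying finitely many maps produces a planar graph of voting units, on which $d$ is exactly the population-weighted distance of Esmaeili et al. (2024). Define
$$s(M,M')=1-\frac{k^2}{k-1}\,d(M,M').$$

Suppose $M'$ is balanced. Let $p_a$ be the area of district $a$ of $M$, and let $p_{ab}$ be its overlap with district $b$ of $M'$. Then
$$d=\frac12\Big(\sum_ap_a^2+\frac1k\Big)-\sum_{a,b}p_{ab}^2=\Big(\frac12-\frac1k\Big)\sum_ap_a^2+\frac1{2k}-\sum_{a,b}\Big(p_{ab}-\frac{p_a}k\Big)^2.$$
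Since $\sum_ap_a^2\ge1/k$, we obtain
$$s(M,M')\le\frac{k^2}{k-1}\sum_{a,b}\Big(p_{ab}-\frac{p_a}k\Big)^2,\tag{1}$$
with equality if $M$ is balanced. Thus $0\le s\le1$ for balanced maps. The value $0$, which is the maximum distance, occurs exactly when the two labels of a random resident are independent.

### 3.2 Fractional Maps

A *fractional map* consists of functions $x_1,\dots,x_k\ge0$ with $\sum_ax_a=1$ and $\int x_a=1/k$, all constant on the triangles of an edge-to-edge triangulation of $\Omega$. Its similarity with $M_t$ is the right side of (1), with $p_a=1/k$ and $p_{ab}=\int_{Y_t=b}x_a$.

**Lemma 3.1.** *For every strictly positive fractional map $x$, there is a valid map whose district $a$ occupies exactly the fraction $x_a$ of each triangle. Its border length is at most $18k$ times the sum of the triangles' diameters. For a fixed triangulation, its restriction to a triangle depends only on the value of $x$ there, and does so measurably.*

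We use three consequences.

- **(a)** On an $N\times N$ grid, with each cell cut along a diagonal, the map is $51kN$-compact.
- **(b)** If the triangulation refines the proposals, the map has the same similarities as $x$. Replacing $x$ by $(1-\eta)x+\eta/k$ makes it strictly positive and multiplies each similarity by $(1-\eta)^2$. So when compactness is not required, it suffices to construct a fractional map.
- **(c)** For every $T$ there are valid maps with mutually independent labels $Y_1,\dots,Y_T$. To get $M_t$, take $x\equiv1/k$ on a triangulation refining $M_1,\dots,M_{t-1}$.

## 4 Justification for Looking Beyond the Medoid

**Connection to Plurality Voting.** The medoid maximizes $\sum_t\alpha_ts(M,M_t)$ over valid maps. It can ignore all blocs but one, even when that bloc is far from a majority.

**Proposition 4.1.** *Suppose $Y_1,\dots,Y_T$ are independent and $\alpha_1>\alpha_t$ for all $t>1$. Then $M_1$ is the unique medoid, and it has similarity $0$ with every other proposal.*

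For two blocs, vertical strips against horizontal strips is an example.

**Connection to the Centroid.** The centroid is the average adjacency matrix of the lottery that adopts $M_t$ with probability $\alpha_t$. This lottery gives bloc $t$ expected similarity at least $\alpha_t$. Lederer's theorem says that a single ranking meets the same benchmark, up to rounding, when distance is normalized by its maximum. We note that the extremes differ: the farthest rankings are opposite, while the farthest balanced maps are independent.

## 5 Bounds on Compromise

### 5.1 Compact Proposals

Our main result identifies the exponent for every fixed number of districts.

**Theorem 5.1.** *Let $k\ge2$ and $m=(k-1)^2$.*

1. *For every $T$ there are valid $k^3$-compact maps $M_1,\dots,M_T$ such that every map $M$, valid or not, satisfies*
$$\min_t s(M,M_t)\le512\,k^{13}\,T^{-2/m}.$$
2. *For every $P\ge1$ there is $c_{k,P}>0$ such that every committee with $P$-compact proposals admits a valid $2400k^2P$-compact map $M$ with*
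$$s(M,M_t)\ge c_{k,P}\,\alpha_t^{2/m}\quad\text{for all }t.$$

With equal shares $\alpha_t=1/T$ the two bounds have the same order. The guarantee is therefore of order $\alpha^2$ for two districts, $\alpha^{1/2}$ for three, and $\alpha^{2/9}$ for four.

The bounds meet because two dimensions coincide. Independence of two balanced maps imposes $m$ equations, so a suitable random map comes within $\delta$ of satisfying them with probability $O(\delta^m)$. In the other direction, necklace splitting supplies a family with exactly $m$ parameters that contains a partition independent of any given map.

The border length in part 2 must grow linearly with $P$.

**Theorem 5.2.** *For all integers $k\ge2$ and $L\ge1$ there is a number $T$ with the following property. For every $\varepsilon>0$ there are $T$ valid $2300k^3L$-compact maps such that every valid $L$-compact map has similarity at most $\varepsilon$ with one of them.*

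Since $T$ does not depend on $\varepsilon$, a rule restricted to $L$-compact outputs can promise nothing to a share of $1/T$.

### 5.2 Two Districts

For $k=2$ the obstruction already appears in small committees.

**Theorem 5.3.**

1. *Let $k=2$ and $T\ge2$. For any shares there are proposals, each a straight cut through the center of $\Omega$, such that every map $M$ has $s(M,M_t)\le\alpha_t^2$ for some $t$.*
2. *For every $k\ge2$ and $\varepsilon>0$, every committee admits a valid map $M$, not necessarily compact, with $s(M,M_t)\ge(1-\varepsilon)\alpha_t^2$ for all $t$.*

For example, three equal blocs cannot be promised more than $1/9$ each, although the lottery gives each at least $1/3$.

### 5.3 Proposals of Arbitrary Shape

Without compactness we can also determine the dependence on $k$. Define
$$\lambda=\alpha k^2\ln k,\qquad U=\frac{\lambda}{\ln(1+\sqrt\lambda)},\qquad\psi_k(\alpha)=\min\Big\{\alpha,\frac{U^2}{k^3}\Big\}.$$

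**Theorem 5.4.** *There is an absolute constant $c>0$ such that the following hold for all $k\ge3$.*

1. *For any shares there are valid proposals such that every map $M$ with district areas in $[\frac1{2k},\frac3{2k}]$ has $s(M,M_t)\le54\,\psi_k(\alpha_t)$ for some $t$.*
2. *Every committee admits a valid map $M$, not necessarily compact, with $s(M,M_t)\ge c\,\psi_k(\alpha_t)$ for all $t$.*

The function $\psi_k$ has three main regimes.

| Vote share | Order of $\psi_k(\alpha)$ |
|---|---|
| $\alpha\ge1/k$ | $\alpha$ |
| $k^{-2+\delta}\le\alpha\le1/k$, for fixed $\delta>0$ | $k\alpha^2$ |
| $\alpha\le1/(k^2\ln k)$ | $\alpha\ln k/k$ |

In particular, a constant fraction of the proportional benchmark can be guaranteed, uniformly in $k$, only to shares of order at least $1/k$.

## 6 Conclusion

We determined the order of the best minority guarantee that any replacement for the medoid can offer in a finely divisible square state. The constants are not optimized, and Theorem 5.1 describes large committees with $k$ fixed. The positive results are existence statements that split voting units, and we do not propose their maps for enactment. The main question left open is the exponent when the adopted map must obey exactly the same border limit as the proposals. Our negative result applies there for limits of at least $k^3$, but our construction does not.

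## References

- Alon, N. 1987. Splitting necklaces. *Advances in Mathematics* 63.
- Arkin, E.; Held, M.; Mitchell, J.; and Skiena, S. 1996. Hamiltonian triangulations for fast rendering. *The Visual Computer* 12.
- Ball, K. 2001. The complex plank problem. *Bulletin of the London Mathematical Society* 33.
- Bang, T. 1951. A solution of the "plank problem". *Proceedings of the AMS* 2.
- Chakraborty, D.; Chatterjee, K.; Das, D.; Nguyen, T. L.; and Nobahari, R. 2025. Towards fair representation: Clustering and consensus. arXiv:2506.08673.
- Esmaeili, S. A.; Chakrabarti, D.; Grape, H.; and Brubach, B. 2024. Implications of distance over redistricting maps: Central and outlier maps. *AAAI*. arXiv:2203.00872.
- Glazyrin, A.; Karasev, R.; and Polyanskii, A. 2022. Extensions of polynomial plank covering theorems. arXiv:2211.10886.
- Hill, T. 1983. Determining a fair border. *American Mathematical Monthly* 90.
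- Hubert, L.; and Arabie, P. 1985. Comparing partitions. *Journal of Classification* 2.
- Impagliazzo, R.; Moore, C.; and Russell, A. 2014. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics* 28.
- Lederer, P. 2025. Proportional representation in rank aggregation. arXiv:2508.16177.
- Lederer, P.; Peters, D.; and Wąs, T. 2024. The Squared Kemeny rule for averaging rankings. *EC*.

## A Omitted Proofs

### A.1 Drawing a Fractional Map

**Proof of Lemma 3.1.** The medians cut each triangle into six small triangles, which we link in a cycle. Take a spanning tree of the adjacency graph of the original triangles. Each tree edge corresponds to a shared side $e$. On both sides of $e$, unlink the two small triangles resting on $e$, and link across the two halves of $e$ instead. Each such step merges two cycles. Cutting the final cycle orders all small triangles so that each has an entry side and a different exit side, and each exit is the next entry.

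Divide every entry and exit side into $k$ equal segments. Consider a small triangle with entry $OE$ and exit $OF$, and write its points as
$$O+r\big((1-u)(E-O)+u(F-O)\big),\qquad u,r\in[0,1].$$
Let $0<c_1<\dots<c_{k-1}<1$ be given. For each $j$, draw the broken line through
$$(u,r)=(0,j/k),\quad(\eta,r_j),\quad(1-\eta,r_j),\quad(1,j/k).$$
It cuts off the fraction $(1-2\eta)r_j^2+2\eta r_jj/k$ of the triangle. Choose $r_j>0$ so that this equals $c_j$. As $\eta\to0$ we have $r_j\to\sqrt{c_j}$. Hence there is a largest $\eta\in\{1/4,1/8,\dots\}$ for which $r_1<\dots<r_{k-1}<1$, and we use it. The lines are then disjoint and bound $k$ lanes, each joining an entry segment to an exit segment.

Label the lanes of the first small triangle in a fixed order, and pass the labels on through shared segments. This labeling does not depend on $x$. In each small triangle choose the $c_j$ so that lane $a$ occupies the fraction $x_a$. The lanes labeled $a$ then form a district of area $1/k$ with connected interior. Each small triangle contributes at most $3(k-1)$ border segments and its three sides, which gives the length bound. ∎

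### A.2 The Medoid of Independent Proposals

**Proof of Proposition 4.1.** Let $X$ be the label of a valid map $M$. By (1),
$$s(M,M_t)=\frac k{k-1}\sum_a\operatorname{Var}\big(\Pr[X=a\mid Y_t]\big).$$
Centered functions of different $Y_t$ are orthogonal. Bessel's inequality therefore gives
$$\sum_ts(M,M_t)\le\frac k{k-1}\sum_a\operatorname{Var}(\mathbf 1_{X=a})=1.$$
Hence $\sum_t\alpha_ts(M,M_t)\le\alpha_1$, with equality exactly when $s(M,M_1)=1$. Independence gives $s(M_1,M_t)=0$ for $t>1$. ∎

### A.3 Compact Proposals

We first record a consequence of (1). Suppose a labeling of $\Omega$ gives each label exactly $1/k$ of every district of $M$, and a balanced map $M'$ differs from that labeling on area at most $\delta$. Then $\sum_{a,b}|p_{ab}-p_a/k|\le2\delta$, so
$$s(M,M')\le8k\delta^2.\tag{2}$$

We also use the following published result.

**Necklace splitting (Alon 1987).** *Given $j$ atomless probability measures on $[0,1]$, one can make at most $j(k-1)$ cuts and label the resulting intervals from $[k]$ so that every label has mass $1/k$ in every measure.*

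**Proof of Theorem 5.1(1).** Let $n=k(k-1)$. A *pattern* divides $[0,1]$ into $n+1$ consecutive labeled intervals, possibly empty, with total length $1/k$ for each label. It labels $\Omega$ by vertical strips. For an integer $q\ge1$, a *$q$-pattern* is a pattern whose lengths are multiples of $1/(kq)$.

*Counting.* Once the labels are fixed, the last length of each label is determined by the others. This leaves $n+1-k=m$ free lengths. Since $n+1\le3m$, the number of $q$-patterns is at most
$$k^{n+1}(q+1)^m\le(2k^3q)^m.$$

*Turning a $q$-pattern into a proposal.* Let $y_b$ be the indicator of label $b$ on $[0,1]$, extended periodically. For small $\eta>0$, put
$$w_b(u)=\frac\eta k+\frac{1-\eta}{2\eta}\int_{u-\eta}^{u+\eta}y_b .$$
These functions are continuous, piecewise linear, and positive. They sum to $1$, and each has integral $1/k$. Let district $b$ be the region between the graphs of $\sum_{j<b}w_j$ and $\sum_{j\le b}w_j$. This is a valid map.

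Averaging does not increase total variation, so each of the $k-1$ borders has variation at most $n+1$ and length at most $n+2$. The total length is at most $(k-1)(n+2)\le k^3$. The map differs from the pattern on area at most $(2n+3)\eta$, and we choose $\eta$ to make this at most $1/q$.

*Every map is far from some proposal.* Given $M$, project the normalized population of each district onto the horizontal axis. Necklace splitting for these $k$ measures gives a labeling in which every label receives $1/k$ of every district. Every label then has total length $1/k$, so this labeling is a pattern.

Round each length up or down to a multiple of $1/(kq)$, preserving the total of each label. Each of the $n$ cuts moves by at most $n/(kq)$, so labels change on area at most $k^3/q$. The proposal built from the rounded pattern thus differs from the original pattern on area at most $2k^3/q$. By (2), its similarity with $M$ is at most $32k^7/q^2$.

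*Choosing $q$.* Let $q=\lfloor T^{1/m}/(2k^3)\rfloor$. If $q=0$, the claimed bound exceeds $1$ and is trivial. Otherwise we have at most $T$ proposals, which we repeat as needed, and $q\ge T^{1/m}/(4k^3)$ gives the bound. ∎

The next two proofs need the following lemma.

**Lemma A.1.** *Let $P\ge1$ and $N\ge k$. In a valid $P$-compact map, all but at most $44PN$ cells of the $N\times N$ grid lie in a single district.*

*Proof.* The borders and the boundary of $\Omega$ form a plane graph of length at most $5P$ with $k$ bounded faces. Every edge separates two faces, so every component contains a cycle. By Euler's formula there are at most $k$ components. Traverse each component by a walk that uses every edge twice. Cut these walks into at most $10PN+k\le11PN$ pieces of length at most $1/N$. Each piece meets the interiors of at most four cells. ∎

**Proof of Theorem 5.1(2).** Let $N=\lceil45kP\rceil$. Let $\mathcal H$ be the Euclidean space of $k\times N^2$ matrices with zero row and column sums, with columns indexed by grid cells. Choose $Z$ uniformly from the ball of radius $1/(2k)$ about the origin of $\mathcal H$, and set $x_a=1/k+Z_{a,Q}$ on cell $Q$. Lemma 3.1 gives a valid map $M(Z)$ of border length at most $51kN\le2400k^2P$.

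Fix $t$. The exceptional cells of Lemma A.1 have total area less than $1/k$. Hence each district $b$ of $M_t$ contains a whole cell $Q_b$. The matrices in $\mathcal H$ supported on the columns $Q_1,\dots,Q_k$ form a subspace $\mathcal H_t$ of dimension $m$.

Suppose $Z$ and $Z+Z'$ both lie in the ball, with $Z'\in\mathcal H_t$. Their maps agree outside $Q_1,\dots,Q_k$, so their overlaps $p_{ab}$ with $M_t$ differ by exactly $Z'_{a,Q_b}/N^2$. It follows that the set
$$\Big\{Z:\ \sum_{a,b}(p_{ab}-k^{-2})^2\le\delta^2\Big\}$$
meets each translate of $\mathcal H_t$ inside an $m$-dimensional ball of radius $N^2\delta$. By Fubini's theorem it has probability at most $C\delta^m$. Since the law of $Z$ is rotation invariant, $C$ depends only on $k$ and $N$.

Take $\delta_t=(\alpha_t/(2C))^{1/m}$. These $T$ events have total probability at most $1/2$, so some $Z$ avoids all of them. The equality case of (1) gives $s(M(Z),M_t)\ge\delta_t^2$ for every $t$. ∎

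**Proof of Theorem 5.2.** Let $N=44k^2L$. Let $T$ be the number of labelings of the grid cells that use each label $N^2/k$ times. For each labeling, mix its indicator functions with the uniform fractional map, giving the latter weight $\eta$, and apply Lemma 3.1. The resulting proposal has border length at most $51kN\le2300k^3L$. It differs from the labeling on area at most $\eta$.

Let $M$ be valid and $L$-compact. By Lemma A.1, at most $N^2/k^2$ cells are exceptional, so every district contains at least $(k-1)N^2/k^2$ whole cells. In every district, give $N^2/k^2$ whole cells to each label $b<k$. Give all remaining cells label $k$. This is one of our $T$ labelings, and every label receives exactly $1/k$ of every district of $M$. By (2), the corresponding proposal has similarity at most $8k\eta^2$ with $M$. This is at most $\varepsilon$ for small $\eta$. ∎

### A.4 Two Districts

**Proof of Theorem 5.3(1).** Rotate a ray about the center of $\Omega$, and assign each point the area $\tau\in\mathbb R/\mathbb Z$ swept before the ray reaches it. Then $\tau$ is uniform, and opposite rays differ by $1/2$. Put $\alpha_{T+1}=\alpha_1$ and
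$$\theta_1=0,\qquad\theta_{t+1}=\theta_t+\frac{\alpha_t+\alpha_{t+1}}4 .$$
Let $f_t$ be $1$ where $\tau\in[\theta_t,\theta_t+1/2)$ and $-1$ elsewhere. This defines a straight cut $M_t$. Since $\theta_{T+1}=1/2$, we have $f_{T+1}=-f_1$.

Write $M$ as a $\pm1$ function $f$, and let $\rho_t=\int ff_t$. The maps $M$ and $M_t$ disagree on a pair exactly when $ff_t$ takes different values on it. Hence $d(M,M_t)=(1-\rho_t^2)/4$ and $s(M,M_t)=\rho_t^2$.

Since $\rho_{T+1}=-\rho_1$, some $t$ has $\rho_t\rho_{t+1}\le0$. For this $t$,
$$|\rho_t|+|\rho_{t+1}|=|\rho_t-\rho_{t+1}|\le\int|f_t-f_{t+1}|=\alpha_t+\alpha_{t+1}.$$
So $|\rho_t|\le\alpha_t$ or $|\rho_{t+1}|\le\alpha_{t+1}$. ∎

**Proof of Theorem 5.3(2).** Number the districts of the proposals so as to maximize $\sum_{j<t}\alpha_j\alpha_t\Pr[Y_j=Y_t]$. Renumbering $M_t$ at random cannot increase this sum, so
$$\sum_{j\ne t}\alpha_j\Pr[Y_j=Y_t]\ge\frac{1-\alpha_t}k .$$
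Let $x_a=\sum_j\alpha_j\mathbf 1_{Y_j=a}$. In the table $(p_{ab}-k^{-2})$ of $x$ against $M_t$, the diagonal sums to some $\sigma\ge\alpha_t(k-1)/k$, and the other entries sum to $-\sigma$. By Cauchy–Schwarz, the sum of squares is at least
$$\frac{\sigma^2}k+\frac{\sigma^2}{k(k-1)}=\frac{\sigma^2}{k-1}.$$
Thus $x$ has similarity at least $\alpha_t^2$ with $M_t$. Consequence (b) of Lemma 3.1 completes the proof. ∎

### A.5 Proposals of Arbitrary Shape

Let $h(u)=(1+u)\ln(1+u)-u$ for $u\ge-1$. This function is convex and nonnegative, with $h(0)=0$. For $u\ge0$, the bounds $2u/(2+u)\le\ln(1+u)\le u$ give
$$\tfrac12u\ln(1+u)\le h(u)\le u\ln(1+u).$$
They also give $1+\sqrt\lambda\le1+U\le(1+\sqrt\lambda)^2$. Therefore
$$\lambda/2\le h(U)\le2\lambda.\tag{3}$$
We write $\lambda_t$ and $U_t$ for the values at $\alpha=\alpha_t$.

**Proof of Theorem 5.4(1).** Take independent proposals, as in consequence (c), and let $X$ be the label of $M$. By independence, the mutual informations satisfy
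$$\sum_tI(X;Y_t)\le I(X;Y_1,\dots,Y_T)\le\ln k.$$
Fix $t$ with $I(X;Y_t)\le\alpha_t\ln k$, and put $u_{ab}=kp_{ab}/p_a-1\in[-1,k-1]$. Since $I(X;Y_t)=\sum_{a,b}(p_a/k)h(u_{ab})$ and $p_a\ge1/(2k)$, we have $\sum h(u_{ab})\le2\lambda_t$.

The ratio $h(u)/u^2=\int_0^1\frac{1-y}{1+yu}\,dy$ is decreasing. So whenever all $u_{ab}\le W$ with $W>0$,
$$\sum u_{ab}^2\le\frac{2\lambda_tW^2}{h(W)}.$$
Taking $W=k-1$ gives $\sum u_{ab}^2\le4\alpha_tk^2(k-1)$. We may also take $W=4U_t$, because $h(4U_t)\ge4h(U_t)\ge2\lambda_t$. This gives $\sum u_{ab}^2\le16U_t^2$. By (1) and $p_a\le3/(2k)$,
$$s(M,M_t)\le\frac{9\sum u_{ab}^2}{4k^2(k-1)}\le\min\Big\{9\alpha_t,\frac{54U_t^2}{k^3}\Big\}.\qquad∎$$

For part 2, all functions are constant on the triangles of a fixed triangulation refining the proposals. Define a seminorm that vanishes on constants:
$$\|f\|_t^2=\sum_b\Big(k\int_{Y_t=b}f-\int f\Big)^2.$$
The fractional map $x_a=f_a/k$ has similarity
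$$\frac1{k^2(k-1)}\sum_a\|f_a\|_t^2\tag{4}$$
with $M_t$. Every district contributes a nonnegative term, so different districts can serve different blocs. We begin with two lemmas.

**Lemma A.2.** *Let $r\ge3$, and let a set of blocs have weights $\beta_t>0$ with $\sum\beta_t\le1$. There are $f_1,\dots,f_r\ge0$ with $\int f_a=1$ and $\sum_af_a=r$ such that $\sum_a\|f_a\|_t^2\ge rk\beta_t/98$ for each of these blocs.*

*Proof.* Let $\varphi_t=e^{2\pi iY_t/k}$ and $\ell_t(z)=\int z\overline{\varphi_t}$. Among complex functions with $|z|\le1$, choose one maximizing
$$\sum_t\beta_t\ln|\ell_t(z)|^2-4\int|z|^2.$$
The maximum is attained and finite. Shrinking $z$ cannot increase the objective, so $4\int|z|^2\le\sum\beta_t\le1$. Hence $\sigma=\int(1-|z|)\ge1/2$.

Fix $t$, and replace $z$ by the feasible function $z+\zeta(1-|z|)\varphi_t$, with $\zeta$ uniform on the circle $|\zeta|^2=\beta_t/(4\sigma)$. The term $4\int|z|^2$ increases on average by at most $\beta_t$. By Jensen's formula, the average of $\ln|v+\zeta w|$ is $\ln\max(|v|,|\zeta w|)$. So no logarithmic term decreases on average, and maximality forces $\ln(|\zeta|^2\sigma^2/|\ell_t(z)|^2)\le1$. Thus $|\ell_t(z)|^2\ge\beta_t/(8e)$.

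The function $z'=\frac23(z-\int z)$ has mean zero, modulus at most $1$, and $|\ell_t(z')|^2\ge\beta_t/49$. Put $f_a=1+\operatorname{Re}(e^{2\pi ia/r}z')$, and let $z'_b$ be the mean of $z'$ on $\{Y_t=b\}$. Since $r\ge3$,
$$\sum_a\|f_a\|_t^2=\frac r2\sum_b|z'_b|^2\ge\frac{rk}2|\ell_t(z')|^2.\qquad∎$$

**Lemma A.3.** *Let $k\ge2^{40}$, and let $R$ be a union of triangles with area at least $1/2$. Let a set $S$ of blocs have targets $0<u_t\le k^{1/4}$ with $\sum_Sh(u_t)\le(k\ln k)/100$. There is a random function $0\le f\le\sqrt k$, supported on $R$, such that for each $t\in S$,*
$$\Pr\Big[\int f\le2\ \text{ and }\ \|f\|_t\ge u_t/20\Big]\ge\frac1{2000}.$$

*Proof.* Let $\xi_{t,b}$, for $t\in S$ and $b\in[k]$, be independent Bernoulli$(1/k)$ marks. At each $\omega\in\Omega$, the vector $\xi(\omega)=(\xi_{t,Y_t(\omega)})_{t\in S}$ has independent Bernoulli$(1/k)$ coordinates. Put
$$G_t(y)=\frac{1+u_ty_t}{1+u_t/k},\qquad F=\min\Big\{\prod_{t\in S}G_t,\ \sqrt k\Big\},\qquad f(\omega)=\mathbf 1_R(\omega)F(\xi(\omega)).$$

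*A variance bound.* Every function $\Phi$ on $\{0,1\}^S$ satisfies
$$\operatorname{Var}\int_R\Phi(\xi(\omega))\,d\omega\le\frac{\mathbb E\Phi^2}k.\tag{5}$$
To see this, expand $\Phi$ in the orthonormal basis $\chi_J$ of products of standardized coordinates. The expectation of $\chi_J(\xi(\omega))\chi_{J'}(\xi(\omega'))$ is $1$ if $J=J'$ and $Y_t(\omega)=Y_t(\omega')$ for all $t\in J$, and is $0$ otherwise. For $J\ne\emptyset$, such pairs $(\omega,\omega')$ have measure at most $1/k$.

*The effect of one mark.* Fix $t$, and write $u=u_t$ and $G=\prod_{j\ne t}G_j$. Let $F_0$ and $F_1$ be $F$ with $y_t$ set to $0$ and $1$, and let $\Delta=F_1-F_0$. Then $0\le\Delta\le uF_0$. Both $F$ and $F_0$ have mean at most $1$ and second moment at most $\sqrt k$.

Each $G_j$ has mean $1$, and
$$\mathbb E[G_j\ln G_j]=\frac{\frac1k(1+u_j)\ln(1+u_j)-(1+\frac{u_j}k)\ln(1+\frac{u_j}k)}{1+u_j/k}\le\frac{h(u_j)}k.$$
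Hence the nonnegative variable $G\ln G-G+1$ has mean at most $(\ln k)/100$. It is at least $G(\ln k)/10$ when $G>k^{1/5}$, so $\mathbb E[G\mathbf 1_{G\le k^{1/5}}]\ge0.9$. When $G\le k^{1/5}$, neither $F_0$ nor $F_1$ is truncated, and $\Delta=uG/(1+u/k)$. Therefore $\mathbb E\Delta\ge0.8u$.

*Conditioning on the other blocs.* The mean of $f$ on $\{Y_t=b\}$ is $A_b+\xi_{t,b}D_b$, where $A_b$ and $D_b$ are the means there of $\mathbf 1_RF_0$ and $\mathbf 1_R\Delta$. These depend only on the other blocs' marks, and $0\le D_b\le uA_b$.

Let $\bar A$ and $\bar D$ be their averages over $b$. Then $\mathbb E\bar A\le1$ and $\mathbb E\bar D\ge0.4u$. By (5), their variances are at most $k^{-1/2}$ and $u^2k^{-1/2}$. By Chebyshev's inequality, $\bar A\le2$ and $\bar D\ge u/4$ hold together with probability at least $1/2$. Fix such marks, and let $V^2=\sum_b(A_b-\bar A)^2$ with $V\ge0$.

- Suppose $V\ge u/20$. With probability at least $1/3$, bloc $t$ has no marks, and then $\|f\|_t=V$.
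- Suppose $V<u/20$. The average of $A_b^2$ is then at most $5$, so that of $D_b^2$ is at most $5u^2$. Let $\theta$ be the fraction of labels with $D_b\ge u/8$. Cauchy–Schwarz gives $u/4\le u/8+u\sqrt{5\theta}$, so $\theta\ge1/320$. With probability at least $\theta/3$, bloc $t$ has exactly one mark, on such a label. Then $\|f\|_t\ge\frac u8\sqrt{1-1/k}-V\ge u/20$.

Thus $\Pr[\|f\|_t\ge u/20]\ge1/1920$. Finally, (5) and Chebyshev's inequality give $\Pr[\int f>2]\le k^{-1/2}\le2^{-20}$. ∎

**Proof of Theorem 5.4(2).** By consequence (b), it suffices to construct a fractional map. If $k<2^{40}$, Lemma A.2 with $r=k$ and $\beta_t=\alpha_t$ gives similarity at least $\alpha_t/(98k)$, which is enough. So assume $k\ge2^{40}$.

We build three families of nonnegative functions. Each family will have at most $k/6$ members, each of integral at most $1$, with pointwise sum at most $k/6$. Given these, add a constant to each function to make its integral $1$. The total is then at most $k$ everywhere. Divide what is left of $k$ equally among the remaining districts. By (4), it suffices that for each $t$ some family has $\sum_f\|f\|_t^2\ge c'k^3\psi_k(\alpha_t)$, with $c'>0$ absolute.

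The first two families are built step by step, each with total integral at most $k/24$. At each step, let $R$ be the set where the current sum of the family is at most $k/12$. By Markov's inequality, $R$ has area at least $1/2$. We only add functions supported on $R$ and bounded by $k/12$, so the sum stays at most $k/6$.

*First family: blocs with $U_t>k^{1/4}$.* Here $(1+\sqrt{\lambda_t})^2>k^{1/4}$, so $U_t\le8\alpha_tk^2$ and $\alpha_tk^2\ge128$. Let $\beta_t=\min(1,k\alpha_t)$, and give bloc $t$ exactly $n_t=\max(1,\lfloor k\alpha_t\rfloor)$ turns.

On each turn, choose a district of $M_t$ at least half of which lies in $R$. Add $\beta_tk/24$ times the indicator of that intersection. This piece has integral at most $\beta_t/24$, and its mean on the chosen district is at least $\beta_tk/48\ge2$. Since $\sum n_t\beta_t\le k$, the total integral is at most $k/24$.

Group the pieces greedily into sums of integral at most $1$. There are at most $k/23+1\le k/6$ sums, and they form the family. If a sum contains $j\ge1$ pieces chosen by bloc $t$ in district $b$, then its mean on that district exceeds its integral by at least $j\beta_tk/96$. Hence
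$$\sum_f\|f\|_t^2\ge\frac{n_t\beta_t^2k^2}{96^2}\ge\frac{\min\{\alpha_tk^3/2,\ \alpha_t^2k^4\}}{96^2}\ge\frac{k^3\psi_k(\alpha_t)}{64\cdot96^2}.$$

*Second family: most other blocs.* Every other bloc has $\sqrt{\lambda_t}\le U_t\le k^{1/4}$, and so $\alpha_t\le1/k$. Let $B=48000$. While the unserved blocs have total share at least $B/k$, choose a set $S$ of them with share in $[B/k,(B+1)/k]$, and put $u_t=10^{-7}U_t$. By convexity and (3),
$$\sum_Sh(u_t)\le2\cdot10^{-7}(B+1)k\ln k\le\frac{k\ln k}{100}.$$
By Lemma A.3 and averaging, some outcome $f$ has $\int f\le2$ and satisfies $\|f\|_t\ge u_t/20$ for blocs of total share at least $B/(2000k)=24/k$. Add $f/2$ to the family and call those blocs served. There are at most $k/24$ rounds, so the bounds on the family hold. Each served bloc has
$$\|f/2\|_t^2\ge(10^{-7}/40)^2U_t^2\ge(10^{-7}/40)^2k^3\psi_k(\alpha_t).$$

*Third family: the rest.* The remaining blocs have total share less than $B/k$. Apply Lemma A.2 with $\beta_t=k\alpha_t/B$ and $r=\lfloor k/6\rfloor\ge k/7$. It gives
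$$\sum_f\|f\|_t^2\ge\frac{k^3\alpha_t}{686B}\ge\frac{k^3\psi_k(\alpha_t)}{686B}.\qquad∎$$
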